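# PARTIAL LEAST SQUARES REGRESSION WITH A STABLE NUMBER OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

We study the assumption that the population number of partial least squares (PLS) components stays bounded as the number of predictors diverges. We ask when it survives a change in the order or selection of the predictors. Suppose that every predictor is correlated with the response. We show that the number of components is bounded in every order of entry if and only if, apart from finitely many predictors, the predictor covariance matrix is a matrix of finite rank plus independent copies of one fixed block. In that case the number of components is bounded for every response. Otherwise, deleting predictors independently at any fixed rate makes it unbounded almost surely. We also give a version for finitely many predictors, with a sharp bound on the rank, and find how many deletions are needed to check its hypothesis.

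*MSC2020 subject classifications.* Primary 62J05; secondary 62H25, 15A18.

*Key words and phrases.* Abundant regressions, envelopes, factor models, Krylov subspaces.

## 1. Introduction

Partial least squares (PLS) regression replaces a long vector of predictors with a few linear combinations. Its population theory rests on one integer $d$, the number of steps after which the algorithm returns the true coefficient vector. Helland [14] identified $d$ as the number of eigenspaces of the predictor covariance matrix that are relevant to the response; see also [16]. Cook, Helland and Su [8] identified it as the dimension of an envelope. For a given set of predictors, a small $d$ says little about the predictors themselves. Any covariance matrix gives $d=1$ if the coefficient vector is one of its eigenvectors.

High-dimensional studies of PLS commonly hold $d$ fixed as the number of predictors $p$ grows. Chun and Keleş [5] worked in a factor model with isotropic noise, where this is automatic. Cook and Forzani [6] and Basa et al. [2] assumed $d=1$. Cook and Forzani [7] allowed any constant $d$ and left the covariance of the immaterial part of the predictors unspecified, so their framework appears much wider than a factor model. Other authors start from a latent factor model [1, 12] or allow an approximation error [3, 15]. To our knowledge, none of this work determines which sequences of predictors can keep $d$ bounded.

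The question matters because the order in which predictors enter is usually arbitrary, and some are routinely lost. A spectrometer may be run on a different grid, or a few channels may be discarded. We would like an assumption about the regression to survive such accidents.

The closest precedent for our answer is the theorem of Chamberlain and Rothschild [4], which deduces a factor structure from the boundedness of one eigenvalue. Our hypothesis involves no magnitudes and concerns a single response. There is also a connection with graph theory, where $d$ is called the number of main eigenvalues [18]. A regular graph has one main eigenvalue and may have many distinct eigenvalues. We know of no result there that derives a structure from a bound on all induced subgraphs.

Section 2 reviews PLS and Section 3 states our objective. Section 4 describes the effect of deleting a few predictors. The two main theorems are in Section 5. There we also give an example showing that the prediction rates of [7] need a further hypothesis. Section 6 discusses limitations, and proofs are in the Appendix.

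Our results show that, when all predictors are correlated with the response, a bound on $d$ that survives reordering or random deletion is a factor model in disguise. It forces a bound on the number of distinct eigenvalues of the predictor covariance matrix, a property in which the response plays no part.

## 2. PLS review

Let $y$ be a univariate response and let $X_j$, $j\in\mathcal I$, be predictors, all with finite variances. The index set $\mathcal I$ is $[p]=\{1,\dots,p\}$ or $\mathbb N$. Put $\Sigma_{ij}=\operatorname{cov}(X_i,X_j)$ and $\sigma_j=\operatorname{cov}(X_j,y)$. For a matrix $A$, we write $A_{S,T}$ for the submatrix with rows $S$ and columns $T$, and $A_S=A_{S,S}$. Vectors are padded with zeros when needed, and $e_j$ is the $j$th coordinate vector. The rank of an infinite matrix is the supremum of the ranks of its finite submatrices.

For a finite symmetric matrix $A$, let $\mathcal K(A,v)=\operatorname{span}(v,Av,A^2v,\dots)$. Its dimension is the number of eigenspaces of $A$ that are not orthogonal to $v$, and we call the corresponding eigenvalues *relevant*. Its orthogonal complement is spanned by the eigenvectors orthogonal to $v$. By the Gram criterion,

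$$\dim\mathcal K(A,v)\le d\quad\Longleftrightarrow\quad\det\big(v^TA^{i+l}v\big)_{i,l=0}^{d}=0. \tag{2.1}$$

For a finite set $S$ of predictors with $\Sigma_S>0$, the coefficient vector is $\beta_S=\Sigma_S^{-1}\sigma_S$. The population PLS subspace $\mathcal H_S=\mathcal K(\Sigma_S,\sigma_S)$ is the $\Sigma_S$-envelope of $\operatorname{span}(\beta_S)$ [8, 14]. Define

$$d(S)=\dim\mathcal H_S,\qquad q(S)=\text{the number of distinct eigenvalues of }\Sigma_S .$$

Then $d(S)\le q(S)$ for every response.

The standard example is the isotropic factor model

$$\Sigma=\Theta\Theta^T+\pi I,\qquad\sigma\in\operatorname{span}(\Theta), \tag{2.2}$$

where $\Theta$ has $d$ columns and $\pi>0$. It gives $d(S)\le d$ for every $S$.

## 3. Objective

Condition C4 of Cook and Forzani [7] requires $d([p])$ to be eventually constant. Model (2.2) keeps the dimension bounded however the predictors are ordered or selected. Our goal is to find all regressions with that property. In particular, we ask whether it can hold because the response avoids most eigenspaces of $\Sigma$, or only because there are few eigenspaces to avoid.

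## 4. Overarching considerations

### 4.1. *Deleting one predictor*

The following inclusion converts information about the response into information about the predictors.

**PROPOSITION 1.** *Let $A$ be a symmetric matrix indexed by a finite set $S$, and let $v_j\ne0$. Then*

$$\mathcal K(A,e_j)\subseteq\mathcal K(A,v)+\mathcal K(A_{S\setminus j},v_{S\setminus j}).$$

This already settles the single-component case.

**COROLLARY 1.** *Let $\mathcal I=[p]$, $p\ge2$, and let all $\sigma_j\neq0$. Then $d([p])=1$ and $d([p]\setminus j)=1$ for every $j$ if and only if $\Sigma=\pi I+c\sigma\sigma^T$ for some scalars $\pi$ and $c$.*

### 4.2. *Helmert variation*

A bound along one order is much weaker. Let

$$g_k=(1,\dots,1,1-k,0,0,\dots)^T/\sqrt{k(k-1)},\qquad k\ge2,$$

with $k-1$ leading ones, and choose distinct numbers $\pi_k\in[1,2]$. Let $X_j=\nu+\omega_j$ and $y=\nu+\epsilon$. Here $\nu,\epsilon,\omega$ are independent, $\nu$ and $\epsilon$ have variance one, and $\operatorname{var}(\omega)=\sum_k\pi_kg_kg_k^T$. On the first $p$ coordinates, $g_k$ is orthogonal to $1_p$ for $k\le p$ and proportional to $1_p$ for $k>p$. Hence

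$$\sigma_{[p]}=1_p,\qquad\Sigma_{[p]}=a_p1_p1_p^T+\sum_{k=2}^p\pi_kg_kg_k^T,\qquad 1<a_p\le 3 .$$

This is an abundant regression with $d([p])=1$ for all $p$. But $\Sigma_{[p]}$ has $p$ distinct eigenvalues, and $e_1$ is orthogonal to none of its eigenvectors. Proposition 1 gives $d([p]\setminus1)=p-1$. The loss of one predictor takes the dimension from its smallest possible value to its largest.

### 4.3. *Deleting several predictors*

To bound $d(S)$ on all subsets, it is enough to consider a number of deletions that does not depend on $p$.

**PROPOSITION 2.** *Let $\mathcal I=[p]$. If $d(S)\le d$ whenever $S$ omits at most $d(d+1)/2$ predictors, then $d(S)\le d$ for all $S$. For each $d\ge1$, the number $d(d+1)/2$ cannot be reduced.*

### 4.4. *Universal conditions*

We assume the following throughout Section 5.

**C1.** $\Sigma_S>0$ for every finite $S$.

**C2.** $\sigma_j\ne0$ for every $j$.

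Our first theorem also uses a stability condition, in which a finite set $F$ of predictors may be protected from deletion.

**C3.** $d(S)\le d$ for every finite $S$ with $F\subseteq S\subseteq\mathcal I$.

We do not assume normality or any bound on the eigenvalues of $\Sigma$.

## 5. Structural results

### 5.1. *Bounds that are free of $p$*

**THEOREM 1.** *For all integers $d\ge1$ and $f\ge0$, there is a constant $K=K(d,f)$ with the following property. If C1–C3 hold with $|F|\le f$, then:*

I. *There is a set $J$, omitting at most $K$ predictors, on which*

$$\Sigma_J=L+B.$$

*Here $L$ is symmetric with rank at most $d$. After a permutation, $B$ is block diagonal with blocks of order at most $K$, and its entries take at most $K$ distinct values.*

II. *$q(S)\le K$ for every finite $S$. Consequently, every response has envelope dimension at most $K$ on every finite set of predictors.*

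The bound on the rank is attained by (2.2) with $d$ pervasive factors.

Blocks of order $d$ also occur. Let $X_j=\nu+\omega_j$ and $y=\nu+\epsilon$, with $\omega$ made of independent, identically distributed, equicorrelated groups of size $d$. Classify each member of $S$ by how many members of its group lie in $S$. The vectors that are constant on these classes form an invariant subspace of $\Sigma_S$ that contains $\sigma_S$. Thus $d(S)\le d$.

By Proposition 2, both conclusions of Theorem 1 hold for a single covariance matrix satisfying C1 and C2 if its envelope dimension stays at most $d$ under up to $d(d+1)/2$ deletions.

### 5.2. *Sequences of predictors*

Now let $\mathcal I=\mathbb N$. Fix $\alpha\in(0,1)$ and retain each predictor independently with probability $\alpha$. Let $S_p$ be the set of retained predictors in $[p]$.

**THEOREM 2.** *Under C1 and C2, the following statements are equivalent.*

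I. *For every ordering $j_1,j_2,\dots$ of the predictors, $d(\{j_1,\dots,j_p\})$ is bounded in $p$.*

II. *With positive probability, $d(S_p)$ is bounded in $p$.*

III. *$d(S)$ is bounded over all finite $S$.*

IV. *$q(S)$ is bounded over all finite $S$.*

V. *After finitely many predictors are discarded and the rest are relabeled,*

$$\Sigma=L+\operatorname{diag}(\Delta,\Delta,\Delta,\dots), \tag{5.1}$$

*where $L$ is symmetric with finite rank and $\Delta$ is a fixed, finite, positive definite matrix.*

*If the bound in* III *is $d$, then $L$ can be chosen with rank at most $d$.*

The bound in I may depend on the ordering, and the bound in II may depend on the outcome. Since V does not involve $\alpha$, a sequence that fails V has $d(S_p)$ unbounded almost surely, however rare the deletions are. Since V does not involve $y$ either, stability for one response satisfying C2 implies stability for all responses.

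**COROLLARY 2.** *If* III *holds with bound $d$, then the $(d+1)$th largest eigenvalue of $\Sigma_{[p]}$ is bounded in $p$.*

This is the eigenvalue condition under which Chamberlain and Rothschild [4] obtain an approximate factor structure. Representation (5.1) is considerably more restrictive, as we illustrate next.

### 5.3. *Spectra and serially correlated noise*

**COROLLARY 3.** *Assume C1 and C2.*

(i) *Let $\Sigma_{ij}=\gamma(t_i,t_j)+\pi(t_j)1\{i=j\}$, where $\gamma$ and $\pi$ are continuous and the wavelengths $t_j$ are dense in $[0,1]$. Then* I–V *hold if and only if the kernel $\gamma$ has finite rank and $\pi$ is constant.*

(ii) *Let $\Sigma=L_0+(\psi_{|i-j|})$, where $L_0$ has finite rank and $\psi_h\to0$. Then* I–V *hold if and only if $\psi_h=0$ for all $h\ge1$.*

In these two settings, a stable envelope dimension leaves only covariance matrices of the form finite rank plus a multiple of the identity.

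### 5.4. *Prediction*

Cook and Forzani [7] express prediction rates through three quantities:

- the trace $\eta$ of $\Sigma$ on the envelope;
- the trace $\kappa$ of $\Sigma$ on its orthogonal complement;
- the trace $\rho$ of the inverse correlation matrix of $G^TX$, where $G=(\sigma,\dots,\Sigma^{d-1}\sigma)$.

Within the class (5.1), a factor can enter the envelope, and so inflate $\eta$, even when it is independent of the response.

**PROPOSITION 3.** *Let $X_j=\nu+\omega_j$ and $y=\sum_j2^{-j}\omega_j+\epsilon$, where $\nu,\epsilon,\omega_1,\omega_2,\dots$ are independent standard normal variables. Then $d(S)\le2$ for all $S$. For the first $p\geq2$ predictors, $d([p])=2$, $\eta\asymp\kappa\asymp p$ and $\rho\to8$. Yet if $p/n\to\infty$, the PLS estimator from $n$ independent observations, with any number of components, satisfies*

$$(\hat\beta-\beta)^T\Sigma(\hat\beta-\beta)\ge 1/3-o_p(1).$$

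This regression meets the universal conditions of [7], whose Theorems 1 and 2 as stated would give a root-$n$ rate. Those theorems therefore need a further hypothesis. The example also shows that bounded $\rho$ does not make the eigenvalues on the envelope comparable, contrary to Proposition 1 of [7]. None of our proofs uses those results.

## 6. Discussion

### 6.1. *Exact and approximate dimension*

Our theorems concern the exact population dimension, which is the quantity held fixed in [2, 5, 6, 7]. They do not say that PLS predicts badly outside (5.1). In Section 4.2, the first population component is the sum of the predictors. It still recovers $\nu$ as $p\to\infty$ after $X_1$ is deleted. A theory meant to cover general noise and arbitrary selections of predictors must allow an approximation error, as in [3, 15]. Deletion thus joins rescaling [9] as an operation to which the exact envelope is sensitive.

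### 6.2. *Size of the constant*

Our proof uses Ramsey's theorem and gives a very large $K$. We have not found its true order, but it is at least cubic in $d$.

To see this, choose $d$ rationally independent numbers in $(1,2)$. For each triple $a<b<\lambda$ among them, form a $2\times2$ block with diagonal $(a,b)$ and largest eigenvalue $\lambda$. Let $\sigma$ be the corresponding eigenvector on that block. All relevant eigenvalues of all subsets are among the $d$ chosen numbers, while the $\binom d3$ eigenvalues $a+b-\lambda$ are distinct.

### 6.3. *Uncorrelated predictors*

Some condition like C2 is needed. Predictors that are independent of the response and of the other predictors can have any covariance matrix without affecting $d(S)$. If C2 fails and C3 holds with $F=\emptyset$, Theorem 1 still describes the predictors with $\sigma_j\ne0$.

## APPENDIX: PROOFS

The proof of Theorem 1 first finds large sets on which $\Sigma$ is a scalar matrix plus a matrix of bounded rank. On such sets, stability under deletion extends to stability under continuous weighting, which reduces the rank to $d$. The local conclusions are then assembled.

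Several tools are familiar: Ramsey's theorem [13], generic parameters as used in structural controllability [10], low-degree polynomials on the discrete cube [17], and the counting of distinct eigenvalues after a low-rank perturbation [11].

### A.1. Proofs for Section 4

PROOF OF PROPOSITION 1. For large real $z$, put $u=(zI-A)^{-1}v$ and $u'=(zI-A_{S\setminus j})^{-1}v_{S\setminus j}$. These vectors lie in the two spaces on the right side of the inclusion. Moreover,

$$(zI-A)(u-u')=(v_j+A_{j,S\setminus j}u')e_j .$$

The scalar tends to $v_j\ne0$ as $z\to\infty$. So $(zI-A)^{-1}e_j$ lies in the sum of the two spaces for all large $z$, and these vectors span $\mathcal K(A,e_j)$. □

PROOF OF COROLLARY 1. Proposition 1 gives $\Sigma e_j=c_j\sigma+\pi_je_j$ for some scalars $c_j,\pi_j$. Symmetry forces $c_j=c\sigma_j$, so $\Sigma=c\sigma\sigma^T+\operatorname{diag}(\pi_j)$. Since $\sigma$ is an eigenvector with no zero entry, the $\pi_j$ are equal. The converse is immediate. □

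PROOF OF PROPOSITION 2. Let $\xi$ be the indicator vector of $S$ and let $\Xi=\operatorname{diag}(\xi)$. The rows in $S$ of

$$\big(\sigma,\Sigma\Xi\sigma,\dots,(\Sigma\Xi)^d\sigma\big)$$

form the matrix $(\sigma_S,\Sigma_S\sigma_S,\dots,\Sigma_S^d\sigma_S)$.

Fix $d+1$ rows and set their $\xi_j$ equal to one. The resulting minor is a polynomial of degree at most $d(d+1)/2$ in the other $\xi_j$. On the cube, write it as a multilinear polynomial in the variables $1-\xi_j$. If it were nonzero, deleting exactly the predictors in a monomial of least degree would give a nonzero value, contrary to the hypothesis. So all these minors vanish, and $d(S)\le d$.

For sharpness, take $d+1$ diagonal blocks $I_m+1_m1_m^T$ with $m\ge d+1$, and take $\sigma=1_p$. Then $d(S)$ is the number of distinct positive block sizes in $S$. Making it equal to $d+1$ takes $0+1+\dots+d$ deletions. □

### A.2. Nearly scalar subsets

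In Sections A.2–A.5 we assume C1–C3 with $|F|\le f$. A number is *bounded* if it is at most a constant depending only on $d$ and $f$. The support of a subspace is the union of the supports of its vectors. By Proposition 1,

$$\dim\mathcal K(\Sigma_S,e_j)\le2d\qquad\text{for }S\supseteq F,\ j\in S\setminus F. \tag{A.1}$$

Equivalently, each such $j$ lies in the support of at most $2d$ eigenspaces of $\Sigma_S$.

**LEMMA 1.** *There is a bounded $r$ such that, for each $n$, there is an $N=N(n,d,f)$ with the following property. Every $N$-subset of $\mathcal I\setminus F$ contains an $n$-subset $U$ with $\operatorname{rank}(\Sigma_U-\pi I)\le r$ for some $\pi$.*

PROOF. Let $t$ be a bounded integer, to be chosen below. We may assume $n\ge t^2$. For $S\subseteq\mathcal I\setminus F$, write $A^S=\Sigma_{F\cup S}$, listing $F$ first and then $S$ in increasing order. Color $S$ by the following data, in which indices are identified by their positions:

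(a) the multiplicities of the eigenvalues of $A^S$, in order of the eigenvalues;

(b) the ranks of all submatrices of $A^S$;

(c) the collection of supports of eigenvectors of $A^S$.

For each size of $S$, the number of colors depends only on that size and $f$. By Ramsey's theorem, if $N$ is large there is an $n$-set $U$ in which, for each $k\le t^2$, all $k$-subsets have the same color. In Steps 1 and 2, $S$ is any subset of $U$ with $|S|\le t^2$.

*Step 1: $A^S$ has at most $ct$ distinct eigenvalues, where $c$ is bounded and does not depend on $t$.*

Let the margin $M$ consist of the first $t+f$ and the last $t+f$ elements of $S$. By (A.1), at most $2dt$ eigenspaces have $t$ or more support points in $S$, and at most $4d(t+f)$ have a support point in $M$. At most $f$ eigenspaces are supported within $F$. If there are no other eigenspaces, we are done.

Otherwise, some eigenvector has support $F'\cup T$, where $F'\subseteq F$, $T\subseteq S\setminus M$ and $1\le k=|T|<t$. It is also an eigenvector of $A^{M\cup T}$. By (c), for every $k$-set $T'\subseteq S\setminus M$, the matrix $A^{M\cup T'}$ has an eigenvector $v_{T'}$ with support $F'\cup T'$. The rows in $M$ annihilate this vector.

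By (b), for sets $P\subseteq S$ that precede $T'$, the rank of $\Sigma_{P,F'\cup T'}$ depends only on $|P|$. There are at most $t+f$ columns, so some set of $t+f$ preceding rows spans all the preceding rows. Hence every such set does, including the left margin. It follows that all rows preceding $T'$ annihilate $v_{T'}$. The same holds for the rows following $T'$.

Let $T_1,T_2,\dots$ be the successive windows of $k$ consecutive elements of $S\setminus M$. The vectors $v_i=v_{T_i}$ are linearly independent eigenvectors of $A^S$, and their span has codimension at most $3t+3f$. We count their eigenvalues in three cases.

- Suppose $F'\ne\emptyset$. Windows with indices congruent modulo $k$ are disjoint. If two of them carry different eigenvalues, their vectors have nonzero orthogonal restrictions to $F$. So there are at most $kf$ eigenvalues.
- Suppose $F'=\emptyset$ and $k\ge2$. Then $v_i$ and $v_{i+k-1}$ share exactly one support point, so they are not orthogonal and have the same eigenvalue. There are at most $k-1$ eigenvalues.
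- Suppose $F'=\emptyset$ and $k=1$. The $v_i$ are multiples of coordinate vectors, so their eigenvalues are relevant by C2. There are at most $d$ of them.

This proves Step 1.

*Step 2: one eigenvalue has nearly full multiplicity.*

Let $\lambda$ have multiplicity $\mu$ in $A^S$, and delete $j\in S$. If $j$ is outside the support of the eigenspace, the new multiplicity is at least $\mu$. If $j$ is in the support, the new multiplicity is exactly $\mu-1$. Indeed, a $\lambda$-eigenvector $u$ of $A^{S\setminus j}$ satisfies $(A^S-\lambda I)u=ae_j$, and pairing with a $\lambda$-eigenvector of $A^S$ that is nonzero at $j$ gives $a=0$.

Suppose $\mu\ge f+2$. By interlacing, $\lambda$ occupies a position in the ordered spectrum of $A^{S\setminus j}$ that does not depend on $j$. By (a), its new multiplicity does not depend on $j$ either. The eigenspace cannot be supported within $F$, so every deletion lowers its multiplicity by one, and its support contains $S$. By (A.1), there are at most $2d$ such eigenvalues. Every other number has multiplicity at most $f+2$ after a deletion, again by interlacing.

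Let $\mu_\lambda$ denote the multiplicities in $A^S$, and put

$$e(S)=\sum_\lambda(\mu_\lambda-f-2)_+,\qquad h=(f+2)ct .$$

Step 1 gives $|S|-h\le e(S)\le|S|$. Each deletion lowers $e(S)$ by the number of multiplicities exceeding $f+2$. If two multiplicities exceeded $f+2+h$, then $h+1$ deletions would leave a set $S'$ with

$$e(S')\le|S|-2h-2<|S'|-h,$$

which is impossible. So for some $\pi_S$,

$$\operatorname{rank}(A^S-\pi_SI)\le r:=h+2d(f+2+h).$$

Since $r$ is linear in $t$, we can choose a bounded $t$ with $2r+2\le t^2$.

*Step 3: extension to $U$.*

Let $S$ and $S'$ be $t^2$-subsets of $U$ that share $t^2-1$ elements. On their intersection, $(\pi_S-\pi_{S'})I$ has rank at most $2r<t^2-1$, so $\pi_S=\pi_{S'}$. Thus all $t^2$-subsets have a common value $\pi$. Each minor of $\Sigma_U-\pi I$ of order $r+1$ lies within such a subset, and so it vanishes. □

### A.3. From deletion to weighting

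We use the following *pruning* observation twice. A finite family of vectors in a space of dimension at most $m$ has a subfamily, omitting at most $ma$ members, whose span is unchanged by removing any $a$ members. To find it, remove up to $a$ members whenever doing so lowers the dimension of the span.

**LEMMA 2.** *For each $k$, there is a constant $C(k,d)$ with the following property. Let $S\supseteq F$ be finite and let $\Sigma_S=\Pi+L$, where $\Pi$ is diagonal with at most $k$ distinct diagonal entries and $\operatorname{rank}L\le k$. Then some $J\subseteq S\setminus F$, omitting at most $C(k,d)$ elements of $S\setminus F$, has $\operatorname{rank}L_{J,S}\le d$.*

PROOF. For nonnegative weights $w$, put $W=\operatorname{diag}(w)$ and

$$\Sigma(w)=\Pi+W^{1/2}LW^{1/2},\qquad\sigma(w)=W^{1/2}\sigma_S.$$

If $w$ is the indicator of a set $S'\supseteq F$, the Krylov dimension of this pair is $d(S')\le d$.

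*Step 1: most weights can be varied freely.*

Write $L=\Theta\Gamma\Theta^T$ and $\sigma_S=\Theta\gamma$, where $\Theta$ has rows $\theta_j^T$ and at most $k+1$ columns. Let $\pi_j=\Pi_{jj}$, and define

$$z_j=\big(1\{\pi_j=\pi\}\,\theta_j\theta_j^T\big)_\pi ,$$

where $\pi$ runs over the distinct diagonal entries of $\Pi$. These vectors lie in a space of dimension at most $m=k(k+1)^2$.

Each matrix $\Theta^TW\Pi^a\Theta$ is a linear function of $\sum_jw_jz_j$. Expanding the power shows that $\sigma(w)^T\Sigma(w)^i\sigma(w)$ is a polynomial of degree at most $i+1$ in that sum. So the determinant in (2.1) equals $H(\sum_jw_jz_j)$ for a polynomial $H$ of degree at most $D=(d+1)^2$.

Prune the family $\{z_j:j\in S\setminus F\}$ with $a=mD$, and let $J$ be the remaining index set. Then $J$ omits at most $C(k,d)=m^2D$ indices. It contains $D$ disjoint subsets, each indexing a basis of $Z=\operatorname{span}\{z_j:j\in J\}$. Define

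$$g(z)=H\Big(\sum_{j\in S\setminus J}z_j+z\Big),\qquad z\in Z.$$

By C3, $g$ vanishes at every subset sum of the $z_j$, $j\in J$, including zero.

Suppose $g$ is not identically zero, and let $l\ge1$ be its degree. Its mixed difference at zero in $l$ directions is a nonzero multilinear form in those directions. But this form vanishes when the $i$th direction comes from the $i$th basis, because it is then an alternating sum of values at subset sums. This is a contradiction. Therefore

$$\dim\mathcal K(\Sigma(w),\sigma(w))\le d \tag{A.2}$$

for all weights that are positive on $J$ and equal to one elsewhere.

*Step 2: generic weights.*

Fix such weights. Let $u$ be an eigenvector of $\Sigma(w)$ orthogonal to $\sigma(w)$, with eigenvalue $\lambda$. Then $v=W^{1/2}u$ satisfies

$$Lv=(\lambda I-\Pi)W^{-1}v,\qquad\sigma_S^Tv=0. \tag{A.3}$$

Call $w$ *bad for $j\in J$* if (A.3) has a solution with $(Lv)_j\ne0$, that is, with $(\lambda-\pi_j)v_j\ne0$.

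Hold all weights except $w_j$ fixed. Let $P(\lambda)$ be the matrix $(\lambda I-\Pi)W^{-1}-L$ with row and column $j$ removed. A bad solution has

$$\det P(\lambda)=0\qquad\text{or}\qquad\sigma_j+\sigma_{S\setminus j}^TP(\lambda)^{-1}L_{S\setminus j,j}=0.$$

Neither equation involves $w_j$. Each has finitely many roots, the second because its left side is rational and tends to $\sigma_j\neq0$ as $\lambda\to\infty$.

If $v$ and $v'$ are bad solutions with the same $\lambda$ and with weights $w_j$ and $w_j'$, symmetry of $L$ gives

$$(\lambda-\pi_j)v_jv_j'(1/w_j-1/w_j')=0,$$

so $w_j=w_j'$. Thus only finitely many values of $w_j$ are bad for $j$.

The bad sets are semialgebraic, hence measurable, and they are null by Fubini's theorem. Choose $w$ that is bad for no $j\in J$. By (A.2), the solutions $v$ of (A.3) span a space of dimension at least $|S|-d$, and $L_{J,S}$ annihilates this space. □

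### A.4. Sparse combinations of columns

**LEMMA 3.** *There is a bounded $s$ such that any $d+1$ columns of $\Sigma$ have a nontrivial linear combination with at most $s$ nonzero entries.*

PROOF. Let $R$ index the columns and put $\theta_j=\Sigma_{R,j}\in\mathbb R^{d+1}$. If the conclusion fails, every proper subspace of $\mathbb R^{d+1}$ misses more than $s$ of the $\theta_j$. We show that this is impossible for a sufficiently large bounded $s$. Set

$$k=f+(d+1)(2d+1),\qquad a=C(k,d).$$

Start with $S^0=F\cup R$ and with $\Pi=0$ on $S^0$. We construct sets $S^i=S^{i-1}\cup U_i$ of bounded size, with $U_i$ disjoint from $S^{i-1}$, and extend $\Pi$ by a constant on each $U_i$. Writing $L=\Sigma-\Pi$, we require:

1. $\operatorname{rank}L_{S^i}\le f+d+1+2di$.
2. The space $V_i=\operatorname{span}\{\theta_j:j\in U_i\}$ is unchanged by removing any $a$ members of $U_i$.
3. $V_i$ is not contained in $V_1+\dots+V_{i-1}$.

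Suppose that $S^i$ has been constructed and that $V_1+\dots+V_i$ is a proper subspace. If $s$ is large enough, Lemma 1 gives a set $U$ of any prescribed bounded size $n$ with three properties: it is disjoint from $S^i$, all its $\theta_j$ lie outside that subspace, and $\operatorname{rank}(\Sigma_U-\pi I)\le r$. Extend $\Pi$ by $\pi$ on $U$.

On $S^i\cup U$, the matrix $L$ has rank at most $r+2|S^i|$, which does not depend on $n$. Lemma 2 therefore gives $U'\subseteq U$ with

$$\operatorname{rank}L_{U',S^i\cup U}\le d,\qquad|U\setminus U'|\le C',$$

where $C'$ is bounded and does not depend on $n$. Take $n=C'+(d+1)a+1$. Prune $\{\theta_j:j\in U'\}$ to obtain a nonempty set $U_{i+1}$ with properties 2 and 3. Adjoining its rows and columns raises the rank of $L$ by at most $2d$, which gives property 1.

After at most $d+1$ stages, the $V_i$ span $\mathbb R^{d+1}$. The final set $S$ satisfies the hypotheses of Lemma 2 with the stated $k$. So $\operatorname{rank}L_{J,S}\le d$ for a set $J$ that omits at most $a$ members of each $U_i$. By property 2, the vectors $\theta_j$ with $j\in J\cap\bigcup_iU_i$ span $\mathbb R^{d+1}$. They are rows of $L_{J,R}$, which is a contradiction. □

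### A.5. Proof of Theorem 1

*Step 1: low rank plus sparse.*

Choose a maximal set $R\subseteq\mathcal I\setminus F$ such that every nontrivial combination of the columns $\Theta=\Sigma_{\mathcal I,R}$ has more than $s$ nonzero entries. By Lemma 3, $|R|\le d$. By maximality, each column $j\notin F$ can be written as $\Theta g_j+E_j$, where $E_j$ has at most $s$ nonzero entries.

On $\mathcal I\setminus F$ we thus have $\Sigma=\Theta G^T+E$, where $G$ has rows $g_j^T$. The matrix

$$\Omega=\Theta G^T-G\Theta^T=E^T-E$$

has rank at most $2d$. In the graph of its nonzero entries, any $m$ vertices span at most $sm$ edges.

Consider a matching of $m$ edges in this graph, and call two of its edges adjacent if another edge joins them. There are at most $2sm$ adjacent pairs. By Turán's theorem, at least $m/(4s+1)$ of the edges are pairwise nonadjacent. Their endpoints index a nonsingular submatrix of $\Omega$, so $m\le d(4s+1)$.

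Remove $F$ and the endpoints of a maximal matching. This leaves a set $J_1$, with bounded complement, on which $\Omega=0$. Hence

$$\Sigma_{J_1}=L+B,\qquad L=(\Theta G^T)_{J_1},\quad B=E_{J_1}.$$

Both matrices are symmetric, $\operatorname{rank}L\le d$, and $B$ has at most $s$ nonzero entries in each column.

*Step 2: the sparse part inherits stability.*

Choose $R'\subseteq J_1$, with $|R'|\le d+f$, whose rows span the row space of $(L,\ \Sigma_{J_1,F})$. Let $F_1$ consist of $\mathcal I\setminus J_1$, $R$, $R'$ and the neighbors of $R'$ in the graph of $B$. This set is bounded and contains $F$.

For finite $T\subseteq J_2=\mathcal I\setminus F_1$, put $S=F_1\cup T$ and

$$\mathcal W=\mathcal H_S+\sum_{j\in F_1\setminus F}\mathcal K(\Sigma_S,e_j).$$

This space is invariant under $\Sigma_S$. By (A.1), its dimension is at most $d'=d+2d|F_1|$. Let $\mathcal W_T$ be its image under restriction to the coordinates in $T$. Then $\mathcal W_T$ contains $\sigma_T$ and the columns $\Sigma_{T,j}$, $j\in F_1\setminus F$. Since $R\subseteq F_1\setminus F$, it also contains the restrictions to $T$ of all columns of $L$.

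We claim that $\Sigma_{T,F}u\in\mathcal W_T$ for every $u\in\mathbb R^F$. Let

$$\mathcal U=\{\Sigma_{F,R'}c:\ L_{J_1,R'}c=0\}.$$

First let $u=\Sigma_{F,R'}c\in\mathcal U$. The vector $\Sigma_{S,R'}c$ belongs to $\mathcal W$, and it vanishes on $T$ because $B_{T,R'}=0$. Subtracting multiples of the $e_j$, $j\in F_1\setminus F$, shows that $u\in\mathcal W$. So $\Sigma_Su\in\mathcal W$, as required.

Next let $u\perp\mathcal U$. Then $\Sigma_{R',F}u$ is orthogonal to the kernel of $L_{J_1,R'}$, so $\Sigma_{R',F}u=L_{R',J_1}x$ for some finitely supported $x$. By the choice of $R'$, this implies $\Sigma_{J_1,F}u=Lx$, whose restriction to $T$ lies in $\mathcal W_T$. The claim follows.

For $w\in\mathcal W$, we now have

$$B_Tw_T=(\Sigma_Sw)_T-L_Tw_T-\Sigma_{T,F_1}w_{F_1}\in\mathcal W_T.$$

So $\mathcal W_T$ is invariant under $B_T$, and

$$\dim\mathcal K(B_T,\sigma_T)\le d'\qquad\text{for all finite }T\subseteq J_2. \tag{A.4}$$

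*Step 3: the blocks.*

By Proposition 1 and (A.4), $\dim\mathcal K(B_T,e_j)\le2d'$ for $j\in T\subseteq J_2$. On an induced path in the graph of $B_{J_2}$, the matrix $B$ is tridiagonal with nonzero off-diagonal entries. The coordinate vector of an endpoint then generates the whole space. So every induced path has at most $2d'$ vertices. Degrees are at most $s$, and therefore the connected components have bounded size.

Choose $T_0\subseteq J_2$ to maximize the dimension in (A.4), and let $\Lambda$ be its set of relevant eigenvalues. For a block diagonal matrix, the relevant eigenvalues are the union of those of the blocks. We may therefore suppose that $T_0$ meets at most $d'$ components. Remove these components from $J_2$ to obtain $J$, whose complement is bounded.

For any finite $T\subseteq J$, maximality applied to $T_0\cup T$ shows that all relevant eigenvalues of $(B_T,\sigma_T)$ lie in $\Lambda$. Taking $T=\{j\}$ gives $B_{jj}\in\Lambda$. Taking $T=\{i,j\}$ gives

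$$B_{ij}^2=(B_{ii}-\lambda)(B_{jj}-\lambda)\qquad\text{for some }\lambda\in\Lambda.$$

So $B_J$ has a bounded number of distinct entries. This proves I.

*Step 4: the eigenvalues.*

Every finite principal submatrix of $B_J$ is a direct sum of matrices from one list of bounded length. Its eigenvalues therefore lie in a fixed set $\Lambda'$ of bounded size, which we take to include zero.

For any finite $S$, the matrix $\Sigma_S$ differs from $B_{S\cap J}\oplus0$ by a matrix of rank at most $r'=d+2|\mathcal I\setminus J|$. Such a perturbation lowers each multiplicity by at most $r'$. At most $r'|\Lambda'|$ eigenvalues of $\Sigma_S$ can thus lie outside $\Lambda'$, and $q(S)\le(r'+1)|\Lambda'|$. This proves II. □

### A.6. Remaining proofs for Section 5

PROOF OF THEOREM 2. The argument of Step 4 above shows that V implies IV. Clearly IV implies III, and III implies I and II. We show that each of I and II gives C3 for some $d$ and $F$, after finitely many predictors are discarded.

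Suppose C3 fails for every $d$ and $F$. Starting from $F_0=\emptyset$, we can choose finite sets $F_k\supseteq F_{k-1}\cup\{k\}$ with $d(F_k)>k$. Listing $F_1$, then $F_2\setminus F_1$, and so on gives an ordering that violates I.

Suppose II holds, and let $\xi_j$ be the retention indicators. For some $d$, the event $\mathcal A=\{d(S_p)\le d\text{ for all }p\}$ has positive probability. Put

$$\delta=\min(\alpha,1-\alpha)^{(d+1)^2}.$$

By Lévy's zero–one law, there are values of $\xi_1,\dots,\xi_m$, for some $m$, given which $\mathcal A$ has probability greater than $1-\delta$. Fix these values.

For $p>m$, the determinant (2.1) for $S_p$ is a polynomial of degree at most $(d+1)^2$ in $\xi_{m+1},\dots,\xi_p$. If it does not vanish on the whole cube, it is nonzero with probability at least $\delta$. To see this, condition on all variables outside a monomial of highest degree in its multilinear form; the remaining polynomial is nonzero at some point. So the determinant vanishes on the whole cube. Hence C3 holds with $F=S_m$ on the index set $S_m\cup\{m+1,m+2,\dots\}$.

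Now apply Theorem 1. There are finitely many different blocks. Discard the predictors outside $J$ and the blocks that occur only finitely often. Let $\Delta$ be the direct sum of one copy of each remaining block. Relabeling gives (5.1), with $\operatorname{rank}L\le d$.

Finally, suppose $\Delta$ had an eigenvalue that is not positive. On more than $d$ copies of $\Delta$, there would be a corresponding eigenvector annihilated by $L$. This contradicts C1, so $\Delta>0$. □

PROOF OF COROLLARY 2. Let $F_0$ be the finite set discarded in V, and let $J$ be its complement. The vectors $v\in\mathbb R^p$ with $Lv_J=0$ form a subspace of codimension at most $d$. On this subspace,

$$v^T\Sigma v\le2v_{F_0}^T\Sigma_{F_0}v_{F_0}+2v_J^T\Sigma_Jv_J\le2\max(\|\Sigma_{F_0}\|,\|\Delta\|)\,\|v\|^2 .$$

The result follows from the min–max theorem. □

PROOF OF COROLLARY 3. In both parts, the stated condition makes $\Sigma$ a scalar matrix plus a matrix of finite rank, which gives IV.

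For necessity, write $\Sigma=L+B$ as in V, keeping the original labels. A symmetric matrix $M$ of finite rank can be written as $\Theta\Gamma\Theta^T$, where $\Theta$ consists of finitely many columns of $M$. Thus, if each column of $M$ is finitely supported, so is $M$. If each column tends to zero, then $M_{ij}\to0$ as $i,j\to\infty$.

(i) Any finite list of points of $[0,1]$ can be approximated by wavelengths from distinct blocks of $B$. By continuity, all minors of $\gamma$ of order $\operatorname{rank}L+1$ vanish, so $\gamma$ has finite rank. Then $\operatorname{diag}\{\pi(t_j)\}-B$ has finite rank and finitely supported columns, so it is finitely supported. The continuous function $\pi$ therefore takes finitely many values on a dense set, and it is constant.

(ii) The matrix $(\psi_{|i-j|})-B$ has finite rank and columns tending to zero. Hence $B_{j,j+h}\to\psi_h$ as $j\to\infty$. If $\psi_h\ne0$ for some $h\ge1$, then $B$ has an infinite block, which is impossible. □

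PROOF OF PROPOSITION 3. For the first $p$ predictors, $\Sigma=I+1_p1_p^T$ and $\sigma_j=2^{-j}$. Every $\Sigma_S$ has at most two distinct eigenvalues. For $p\ge2$, the envelope is $\operatorname{span}(1_p,\sigma)$, on which the eigenvalues are $p+1$ and $1$. On its complement, $\Sigma$ is the identity. So $\eta\asymp\kappa\asymp p$.

Since $1_p^T\sigma\to1$ and $\|\sigma\|^2\to1/3$,

$$\sigma^T\Sigma\sigma\to4/3,\qquad\sigma^T\Sigma^2\sigma\sim p,\qquad\sigma^T\Sigma^3\sigma\sim p^2.$$

The squared correlation of the two coordinates of $G^TX$ thus tends to $3/4$, and $\rho\to8$. Also $\beta=\sigma-(1_p^T\sigma)1_p/(p+1)$, so $\|\beta\|^2\to1/3$.

Write the $n\times p$ data matrix as $\mathbb X=Z\Sigma^{1/2}$, where $Z$ is standard normal. Let $P$ project onto its row space, which contains every PLS estimator. We have $\mathbb X\mathbb X^T\ge ZZ^T$, and $\lambda_{\min}(ZZ^T)/p\to1$ in probability when $p/n\to\infty$. Therefore

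$$\|P\beta\|^2\le\frac{\|\mathbb X\beta\|^2}{\lambda_{\min}(ZZ^T)}=O_p(n/p).$$

Since $\Sigma\ge I$, the quadratic form in the proposition is at least $\|\beta\|^2-\|P\beta\|^2=1/3-o_p(1)$. □
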